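\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\None}{\textsf{None}}
\newcommand{\alg}{\mathsf{A}}

\title{The Sample Complexity of 1-Identification up to Constant Factors,\\ and the Price of Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the 1-identification problem, an agent samples $K$ arms and must either name an arm whose mean reaches a known threshold or report that there is none, with error probability at most $\delta$. Li and Cheung determined the required expected number of pulls up to polylogarithmic factors. We make two contributions. First, we determine it up to a universal constant factor, for every Gaussian instance and every $\delta\le 1/10$. Compared with their lower bound, ours removes a $\log^2(m+1)$ loss and the condition $\delta<1/(64m^2)$, where $m$ is the number of qualified arms, and it gains an entropy factor. Second, we show that no single algorithm attains this complexity on all instances. After allowing for the usual iterated-logarithm term, the smallest possible worst-case loss on positive instances is a factor $\Theta(\log(2+K/\log(1/\delta)))$, and we give an algorithm that achieves it.
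\end{abstract}

\section{Introduction}

\subsection{Model \& Problem Formulation}

An instance has $K\ge2$ arms. A pull of arm $a\in[K]$ returns its mean $\mu_a$ plus independent $1$-sub-Gaussian noise. The threshold is known, so we subtract it from all rewards and take it to be $0$. We assume $\mu\in[-1,1]^K$. This covers the setting of \citet{LC26}, where the means and the threshold lie in $[0,1]$. In the analysis we index the arms so that $\mu_1\ge\dots\ge\mu_K$, and we put $m=\#\{a:\mu_a>0\}$. The agent does not know this order.

\textbf{Algorithms and instance classes.} An algorithm chooses each arm $A_t$ from its past observations and its internal randomness. At a stopping time $\tau\ge1$ it returns $\hat a\in[K]\cup\{\None\}$. An instance is \emph{positive} if $\mu_1>0$, and then every arm with $\mu_a\ge0$ is a correct answer. It is \emph{negative} if $\mu_1<0$, and then only $\None$ is correct. Instances with $\mu_1=0$ are excluded.

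\begin{definition}
An algorithm is \emph{$\delta$-PAC} if, on every positive or negative instance, it stops with a correct answer with probability at least $1-\delta$. It is \emph{Strong $\delta$-PAC} if, in addition, for each $\Delta>0$ its expected stopping time is bounded over the instances with $|\mu_1|\ge\Delta$.
\end{definition}

\textbf{Objective.} Let $\overline T_{\alg}(\mu)$ be the expected stopping time of an algorithm $\alg$ on unit-variance Gaussian arms with means $\mu$, averaged over the $K!$ labelings. We want to find
\[
\mathcal L(\mu,\delta)=\inf\{\overline T_{\alg}(\mu):\ \alg\text{ is $\delta$-PAC}\},
\]
and to learn how closely one algorithm can approach it on all instances. Our lower bounds use correctness on Gaussian instances only. Our upper bounds hold for all $1$-sub-Gaussian noise.

Throughout, $0<\delta\le1/10$ and logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants.

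\subsection{Literature Review}

For a fixed positive instance, \citet{DK19} show that the optimal expected stopping time is asymptotic to $2\mu_1^{-2}\log(1/\delta)$ as $\delta\to0$. This limit does not see the cost of locating a good arm. \citet{KJ20} study that cost, and \citet{LC25} bound it up to logarithmic factors when $m=1$. The best general bounds we know are those of \citet{LC26}. They are stated in terms of
\[
H(j)=\frac1j\sum_{a=1}^K\frac1{\max\{(\mu_j-\mu_a)^2,\mu_a^2\}},\qquad j\in[m],
\]
and appear in Table~\ref{tab}. Their upper and lower bounds differ by a factor $\log K$ on the confidence term, and by at least a factor of order $\log^5K\log^2(m+1)$ on the term $H(j)$. The lower bound also needs $\delta<\min\{10^{-8},1/(64m^2)\}$. The authors leave the logarithmic factors as a question for future work.

\begin{table}[ht]
\centering\small
\caption{Bounds on positive instances, up to constants. Each expression is to be minimized over $j\in[m]$. The quantities $s(j)\approx\log_2(1/\mu_j)$, $\Ent(j)$ and $\Lambda$ are defined in Section~\ref{sec:main}.}
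\label{tab}
\medskip
\begin{tabular}{ll}
\toprule
Result & Bound\\
\midrule
One algorithm, \citet{LC26} & $\mu_j^{-2}\log K\log\frac1\delta+H(j)\log^4K\,\log(K/\mu_j)$\\[3pt]
One algorithm, Theorem~\ref{thm:uniform} & $\mu_j^{-2}\log\frac{s(j)+2}\delta+H(j)(1+\Ent(j))\min\{\Lambda,\log^2(2j)\}$\\[3pt]
Tuned algorithm, Theorem~\ref{thm:tuned} & $\mu_j^{-2}\log\frac1\delta+H(j)(1+\Ent(j))$\\
\midrule
Lower bound, \citet{LC26} & $\mu_j^{-2}\log\frac1\delta+H(j)/\log^2(m+1)$\\[3pt]
Lower bound, Theorem~\ref{thm:lower} & $\mu_j^{-2}\log\frac1\delta+H(j)(1+\Ent(j))$\\
\bottomrule
\end{tabular}
\end{table}

For best-arm identification, the corresponding question was the gap-entropy conjecture of \citet{CL16}. After partial results by \citet{CLQ17}, it was proved by \citet{AKL26} and by \citet{YZZ26}. They also show that one algorithm is optimal on all instances, up to a constant factor and an additive iterated-logarithm term. These theorems do not cover positive instances of 1-identification. Here many answers may be correct, no arm has to be certified as bad, and a good algorithm may leave most arms untouched.

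\subsection{Main Contribution}\label{sec:main}

The \emph{level} of arm $a$ is the integer $s(a)\ge0$ with $2^{-s(a)-1}<|\mu_a|\le2^{-s(a)}$. We put $s(a)=\infty$ if $\mu_a=0$. For an integer $r\ge0$, truncate the levels at $r$ and define
\[
h^r_s=4^s\,\#\{a:s(a)\wedge r=s\},\qquad W_r=\sum_{s=0}^rh_s^r,\qquad
\Ent_r=\sum_{s:\,h_s^r>0}\frac{h_s^r}{W_r}\log\frac{W_r}{h_s^r},\qquad \Phi_r=W_r(1+\Ent_r).
\]
For $j\in[m]$ put $\Ent(j)=\Ent_{s(j)}$ and $G(j)=\Phi_{s(j)}/j$. Lemma~\ref{lem:phi} shows that
\[
G(j)\asymp H(j)\,(1+\Ent(j)),\qquad 0\le\Ent(j)\le\log\log(8K)+C.
\]
Our complexity measure is
\[
\Psi(\mu,\delta)=
\begin{cases}
\displaystyle\min_{1\le j\le m}\Big\{\frac{\log(1/\delta)}{\mu_j^2}+G(j)\Big\}&\text{if $\mu$ is positive},\\[10pt]
W_{s(1)}\log(1/\delta)+\Phi_{s(1)}&\text{if $\mu$ is negative}.
\end{cases}
\]

\begin{theorem}\label{thm:lower}
Every $\delta$-PAC algorithm $\alg$ satisfies $\overline T_{\alg}(\mu)\ge c\,\Psi(\mu,\delta)$ for every positive or negative $\mu$.
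\end{theorem}

Since an average is at most a maximum, this implies Theorem~1 of \citet{LC26}. The next result shows that it can be improved only by a constant factor, whatever the instance.

\begin{theorem}\label{thm:tuned}
For every positive or negative $\mu$ there is a Strong $\delta$-PAC algorithm with $\E\tau\le C\,\Psi(\mu,\delta)$ on every instance whose means are a rearrangement of $\mu$. Consequently
\[
\mathcal L(\mu,\delta)\asymp\Psi(\mu,\delta).
\]
\end{theorem}

The entropy factor matters even when $m=1$. Take one arm of mean $2^{-r}$, and $4^{r-s}$ arms of mean $-2^{-s}$ for each $s<r$. Then $K\asymp4^r$ and $\Ent(1)=\log(r+1)$. For fixed $\delta$ and large $r$, the complexity exceeds the measure $\min_j\{\mu_j^{-2}\log(1/\delta)+H(j)\}$ of \citet{LC26} by a factor of order $\log\log K$.

The algorithm in Theorem~\ref{thm:tuned} is correct everywhere, but its parameters depend on $\mu$. Without knowledge of $\mu$, an iterated logarithm of the gap is needed already for one arm \citep{F64}. We allow for it by setting
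\[
\Gamma(a)=\frac1{\mu_a^2}\log\frac{s(a)+2}{\delta},\qquad
\Psi^+(\mu,\delta)=\min_{1\le j\le m}\{\Gamma(j)+G(j)\},\qquad
\Lambda=\log\Big(2+\frac K{\log(1/\delta)}\Big).
\]

\begin{theorem}\label{thm:uniform}
There is a Strong $\delta$-PAC algorithm, depending only on $K$ and $\delta$, such that
\[
\E\tau\le
\begin{cases}
\displaystyle C\min_{1\le j\le m}\big\{\Gamma(j)+\min\{\Lambda,\log^2(2j)\}\,G(j)\big\}&\text{on positive instances},\\[6pt]
C\sum_{a=1}^K\Gamma(a)&\text{on negative instances}.
\end{cases}
\]
\end{theorem}

On positive instances this bound is at most
\begin{equation}\label{eq:compare}
C\min_{1\le j\le m}\Big\{\frac{\log(1/\delta)}{\mu_j^2}+H(j)\big[\log K\log\log(8K)+\log(s(j)+2)\big]\Big\},
\end{equation}
so it improves both terms of the upper bound of \citet{LC26}. The factor $\Lambda$ cannot be removed.

\begin{theorem}\label{thm:price}
For all $K\ge2$ and $\delta\le1/10$,
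\[
\inf_{\alg\ \delta\text{-PAC}}\ \ \sup_{\mu\text{ positive}}\ \frac{\overline T_{\alg}(\mu)}{\Psi^+(\mu,\delta)}\asymp\Lambda.
\]
\end{theorem}

Thus the instance-wise half of the gap-entropy theorem has an analogue for 1-identification, while the analogue of the single-algorithm half is false. Our main interest is in positive instances. Negative instances behave much like best-arm problems and are included for completeness. We do not claim that the second case of Theorem~\ref{thm:uniform} is optimal.

\subsection{Literature Review on Other Related Works}

Good arm identification \citep{Kano17} asks for all qualified arms, one after another. Finding a heavy coin in an infinite bag with two kinds of coins is a reservoir version of our problem. \citet{CK14} solve it when the parameters are known. \citet{JHR16} adapt to an unknown fraction of heavy coins and an unknown gap, losing logarithmic factors. Theorem~\ref{thm:price} shows that such a loss is necessary in our model.

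Several of our tools come from earlier work. Random relabeling and the exchange of two arms are used by \citet{SJR17} and \citet{LC26}. Deriving entropy from events at separated scales goes back to \citet{CLQ17}. The substitution of two means that produces a common reference law in Lemma~\ref{lem:count} is due to \citet{AKL26} and \citet{YZZ26}. They apply it to events of constant probability supplied by correctness. We need it for events of arbitrarily small probability, with no correctness assumption. The new steps in the lower bounds are the notion of depth, the lossless comparison in Lemma~\ref{lem:swap}, Proposition~\ref{prop:search}, and the proof of Proposition~\ref{prop:sum}.

In the algorithm, random brackets come from \citet{KJ20}, and separate search and confirmation steps appear in \citet{LC25}. The rule that gives an elimination round an error allowance according to its share of the budget comes from \citet{CLQ17}.

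\section{Lower Bound of Sample Complexity}\label{sec:lower}

Rewards are unit-variance Gaussian in this section. Given an algorithm $\alg$, run it after a uniformly random relabeling of the arms. This preserves the $\delta$-PAC property, and the expected stopping time on $\mu$ becomes $\overline T_{\alg}(\mu)$. The new algorithm is \emph{symmetric}: permuting the means permutes the law of the run in the same way. It therefore suffices to treat symmetric algorithms.

\textbf{Continuous time.} To avoid overshoot at stopping times, we realize the $n$th reward as an increment $Y(n)-Y(n-1)$ of a continuous process. Under $\P_\lambda$, where $\lambda$ is any mean vector, $Y(t)-\int_0^t\lambda_{A_{\lceil u\rceil}}\,du$ is a standard Brownian motion independent of the algorithm's random seed. After the algorithm stops, no arm is pulled and the drift is zero. The algorithm still sees only the rewards. Let $\mathcal F_t$ be generated by the seed and by $Y$ up to time $t$, and put
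\[
N_a(t)=\int_0^t\one\{A_{\lceil u\rceil}=a\}\,du,\qquad S_a(t)=\int_0^t\one\{A_{\lceil u\rceil}=a\}\,dY(u),\qquad N_a=N_a(\infty).
\]
Let $\sigma$ be a stopping time and let $E\in\mathcal F_\sigma$ with $E\subseteq\{\sigma<\infty\}$. Girsanov's formula for bounded drifts gives
\begin{equation}\label{eq:lr}
\P_{\lambda'}(E)=\E_\lambda\Big[\one_E\exp\sum_a\Big((\lambda_a'-\lambda_a)S_a(\sigma)-\tfrac12(\lambda_a'^2-\lambda_a^2)N_a(\sigma)\Big)\Big].
\end{equation}
If $|\lambda_a|,|\lambda'_a|\le x$, the $a$th term of the exponent has absolute value at most
\begin{equation}\label{eq:term}
2x|S_a(\sigma)|+\tfrac12x^2N_a(\sigma).
\end{equation}
We also use Lemma~1 of \citet{KCG16} in the following form, obtained by applying it at $\tau\wedge n$ and letting $n\to\infty$. If $\E_\lambda\tau<\infty$ and $E\subseteq\{\tau<\infty\}$ is determined by the run, then
\begin{equation}\label{eq:kl}
\P_\lambda(E)\log\frac1{\P_{\lambda'}(E)}\le\log2+\frac12\sum_a(\lambda_a-\lambda_a')^2\,\E_\lambda N_a.
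\end{equation}

On positive instances, correctness enters only through the next lemma. The results stated in this section are proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:output}
Suppose that a $\delta$-PAC algorithm has $T=\E_\mu\tau<\infty$ on a positive instance $\mu$, and let $\epsilon=\sqrt{\log(1/\delta)/(6T)}$. Then $\P_\mu(\hat a\in[K],\ \mu_{\hat a}\ge\epsilon)\ge1/2$. In particular $\mu_1\ge\epsilon$.
\end{lemma}

\begin{definition}[Depth]
The \emph{depth} of arm $a$ at time $t$ is
\[
R_a(t)=\max\Big\{\sqrt{N_a(t)},\ \sup_{u\le t}|S_a(u)|\Big\}.
\]
We write $R_a=R_a(\infty)$ and $\sigma_a(r)=\inf\{t:R_a(t)\ge2^r\}$.
\end{definition}

Depth is continuous and nondecreasing in $t$, and $\{\sigma_a(r)<\infty\}=\{R_a\ge2^r\}$. Until time $\sigma_a(r)$, the likelihood ratio between any two means in $[-2^{-r},2^{-r}]$ for arm $a$ is bounded on every path. A bound on the number of pulls alone does not give this, which is a source of logarithmic loss in \citet{LC26}. With depth, even very small probabilities can be compared up to a constant.

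\begin{lemma}\label{lem:swap}
For a symmetric algorithm and arms $a,a'$ with $s(a),s(a')\ge r$,
\[
\P_\mu(R_a\ge2^r)\le150\,\P_\mu(R_{a'}\ge2^r).
\]
\end{lemma}

So one sequence $(q_r)$ describes how deeply the algorithm explores every arm, up to that arm's level. The central step bounds the cost of the algorithm in terms of this sequence.

\begin{proposition}\label{prop:search}
Consider any symmetric algorithm, correct or not, with $\E_\mu\tau<\infty$. Let $k$ be an arm with $\mu_k\ne0$. Put $q_r=\P_\mu(R_k\ge2^r)$ for $0\le r\le s(k)$, and $q_{s(k)+1}=0$. Then
\[
\sum_{r=0}^{s(k)}(q_r-q_{r+1})\,\Phi_r\le C\,\E_\mu\tau.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a symmetric $\delta$-PAC algorithm. We may assume $T=\E_\mu\tau<\infty$.

\emph{Positive instances.} Let $\epsilon$ be as in Lemma~\ref{lem:output}, and let $k=\#\{a:\mu_a\ge\epsilon\}\ge1$. Then
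\begin{equation}\label{eq:conf}
\mu_j^{-2}\log(1/\delta)\le6T\qquad\text{for all }j\le k.
\end{equation}
Modify the algorithm so that it pulls the arm it is about to return $4^{s(k)}$ more times. It stays symmetric. Since $4^{s(k)}\le\mu_k^{-2}\le3T$, its expected cost is at most $4T$. Define $q_r$ for the modified algorithm and the arm $k$.

For $j\le k$, the event $\hat a=j$ now implies $R_j\ge2^{s(j)}$. Write $n_r=\#\{j\le k:s(j)\le r\}$. Lemmas~\ref{lem:output} and~\ref{lem:swap} give
\[
\frac12\le\sum_{j\le k}\P_\mu(R_j\ge2^{s(j)})\le150\sum_{j\le k}q_{s(j)}=150\sum_{r=0}^{s(k)}(q_r-q_{r+1})\,n_r.
\]
Let $g=\min_{j\le k}G(j)$. If $n_r\ge1$, then arm $n_r$ has level at most $r$. Since $\Phi_r$ is nondecreasing in $r$ (Lemma~\ref{lem:phi}), we get $\Phi_r\ge n_rG(n_r)\ge n_rg$. Proposition~\ref{prop:search} now yields $g/300\le4CT$. Together with \eqref{eq:conf}, this proves $\Psi\le CT$.

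\emph{Negative instances.} Apply \eqref{eq:kl} to the event of returning $\None$, with $\mu_a$ raised to $\zeta>0$, and let $\zeta\downarrow0$. This gives
\[
\E_\mu N_a\ge2\mu_a^{-2}\big(0.9\log(1/\delta)-\log2\big)\ge4^{s(a)}\log(1/\delta).
\]
Summing over $a$ gives $T\ge W_{s(1)}\log(1/\delta)$.

Next let $E$ be the event of returning $\None$ with $R_1<2^{s(1)}$. Raise $\mu_1$ to $\zeta\in(0,|\mu_1|)$. On $E$, the exponent in \eqref{eq:lr} at time $\tau$ is at least $-(|\mu_1|+\zeta)2^{s(1)}$. Letting $\zeta\downarrow0$ gives $\P_\mu(E)\le e\delta$. With $k=1$ we therefore have $q_{s(1)}\ge1-\delta-e\delta>1/2$, and Proposition~\ref{prop:search} gives $\Phi_{s(1)}\le CT$.
\end{proof}

Theorem~\ref{thm:price} rests on a family of instances that have the same search cost but call for exploration at different depths. Let $\mu^{(i)}$ have $4^i$ arms of mean $2^{-i}$ and $K-4^i$ arms of mean $0$. On this instance $G(4^i)=K$. An algorithm cannot cheaply tell these instances apart, and their costs add up.

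\begin{proposition}\label{prop:sum}
Let $I\ge0$ be an integer with $16^I\le K$. Every $\delta$-PAC algorithm $\alg$ satisfies
\[
\max_{0\le i\le I}\overline T_{\alg}(\mu^{(i)})\ge c\,(I+1)K.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
The upper bound follows from Theorem~\ref{thm:uniform}, since $\Lambda\ge\log2$. For the lower bound put $x=K/\log(1/\delta)\le K$. If $x\ge1$, take $I=\lfloor\log_{16}x\rfloor$. For $i\le I$,
\[
\Psi^+(\mu^{(i)},\delta)\le4^i\log(1/\delta)+4^i\log(i+2)+K\le3K.
\]
Since $I+1\ge c\Lambda$, Proposition~\ref{prop:sum} gives the claim. If $x<1$, then $\Lambda\le\log3$ and $\Psi^+(\mu^{(0)},\delta)\le3\log(1/\delta)$, while Lemma~\ref{lem:output} gives $\overline T_{\alg}(\mu^{(0)})\ge\log(1/\delta)/6$.
\end{proof}

Arms exactly at the threshold are not essential here. The function $\lambda\mapsto\E_\lambda\tau=\sup_n\E_\lambda(\tau\wedge n)$ is lower semicontinuous, so the zero means may be replaced by slightly negative ones.

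\section{Algorithm Design for the Upper Bound of the Sample Complexity}\label{sec:upper}

Theorems~\ref{thm:tuned} and~\ref{thm:uniform} use the same algorithm with different parameters. These are:
\begin{itemize}
\item an integer $n_0\ge0$;
\item weights $w_i\ge0$ for $0\le i\le\lfloor\log_2K\rfloor$, with $w_0>0$ and $\sum_iw_i\le1$;
\item a nonzero sequence $\eta_0,\eta_1,\ldots\ge0$ with sum at most $1$.
\end{itemize}
For any such sequence, write $\tilde\eta_r=\frac16\sum_s\eta_s2^{-|r-s|}$. For $\beta>0$ define
\[
\phi_\beta(0)=0,\qquad\phi_\beta(x)=x\log(e\beta/x)\ \text{ for }0<x\le\beta,\qquad\phi_\beta(x)=\beta\ \text{ for }x>\beta.
\]

The algorithm alternates single pulls between the two routines below and returns the first answer given by either. Every empirical mean is computed from fresh pulls. A list may contain an arm several times, and its entries are treated separately.

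\medskip
\noindent\textbf{Routine 1 (Search).} Run the following steps in phases $n=n_0,n_0+1,\ldots$.
\begin{enumerate}
\item \emph{Prune.} Start with empty pools $P_0,P_1,\ldots$. For each $i$ with $w_i>0$, process \emph{bracket $i$} as follows.
\begin{enumerate}
\item Put $\beta=w_i4^n$. Draw a list $B_0$ of $\lceil10K/2^i\rceil$ independent uniform arms.
\item For $r=0,1,\ldots$, put $x_r=4^r|B_r|$. Round $r$ is \emph{admitted} if $B_r$ is nonempty and $\sum_{u\le r}\phi_\beta(x_u)<\beta$. Halt at the first round that is not admitted.
\item In an admitted round, pull each entry of $B_r$ exactly $\lceil160\cdot4^r\log(e\beta/x_r)\rceil$ times. Let $B_{r+1}$ consist of the entries with empirical mean at least $-2^{-r}/4$.
\item If some round was admitted and $\rho$ is the last one, append $B_\rho$ to $P_\rho$.
\end{enumerate}
\item \emph{Select.} If all pools are empty, go to the next phase. Otherwise, for each nonempty $P_r$, run the tournament of Lemma~\ref{lem:knockout} with accuracy $2^{-r}/16$. Pull its winner $z_r$ another $3072\cdot4^r(n-r)$ times, obtaining an empirical mean $\hat\mu(r)$. Let $z$ be the winner $z_r$ that maximizes $\hat\mu(r)-2^{-r}/16$.
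\item \emph{Confirm.} Put $\delta_n=\delta/(4(n-n_0+1)^2)$. Pull $z$ exactly $4^n$ times, and return it if its empirical mean exceeds $\sqrt{2\cdot4^{-n}\log(1/\delta_n)}$.
\end{enumerate}

\noindent\textbf{Routine 2 (Dismissal).} Take the arms one at a time. In rounds $r=0,1,\ldots$, pull the current arm $\lceil32\cdot4^r\log(2/(\delta\tilde\eta_r))\rceil$ times. Dismiss it and move on once an empirical mean is below $-2^{-r}/4$. Return $\None$ when all arms are dismissed.
\medskip

Bracket $i$ is meant for the case of about $2^i$ good arms. The brackets divide the search budget, but they share one confirmation step. This is why the number of brackets does not multiply $\log(1/\delta)$. The first two steps need to succeed only with constant probability, and the next lemma says when they do. It and the proposition after it are proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:phase}
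Phase $n$ makes at most $C4^n$ pulls. Suppose that $j\in[m]$, $2^i\le j$, and
\begin{equation}\label{eq:cond}
w_i4^n\ge35200\,\frac{\Phi_{s(j)}}{2^i},\qquad 4^n\ge\frac{32\log(1/\delta_n)}{\mu_j^2}.
\end{equation}
Then phase $n$, if run to its end, returns an arm with probability at least $7/8$, whatever happened in earlier phases.
\end{lemma}

\begin{proposition}\label{prop:upper}
The algorithm is Strong $\delta$-PAC for every choice of parameters. On a positive instance, for every $j\in[m]$ with $s(j)\ge n_0$ and every $i$ with $2^i\le j$ and $w_i>0$,
\begin{equation}\label{eq:pos}
\E\tau\le C\Big(\frac1{\mu_j^2}\log\frac{s(j)-n_0+2}{\delta}+\frac{\Phi_{s(j)}}{2^iw_i}\Big).
\end{equation}
On a negative instance,
\begin{equation}\label{eq:neg}
\E\tau\le C\sum_a4^{s(a)}\log\frac e{\delta\,\eta_{s(a)}}.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
For positive $\mu$, let $j$ attain the minimum in $\Psi$. Take $n_0=s(j)$ and $i=\lfloor\log_2j\rfloor$. Place weight $1/2$ on bracket $0$ and a further $1/2$ on bracket $i$. Then \eqref{eq:pos} is at most $C\Psi$. For negative $\mu$, take $\eta_s=h_s^{s(1)}/W_{s(1)}$ for $s\le s(1)$ and $\eta_s=0$ otherwise. All levels are at most $s(1)$, so \eqref{eq:neg} is at most $C\Psi$. The remaining parameters are arbitrary.
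\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $i_*=\lfloor\log_2\max\{1,K/\log(1/\delta)\}\rfloor$, so that $i_*+1\le C\Lambda$. Take $n_0=0$, $\eta_s=(s+2)^{-2}$, and
\[
w_i=\frac13\Big(\frac{\one\{i\le i_*\}}{i_*+1}+\one\{i=i_*\}+\frac1{(i+1)(i+2)}\Big).
\]
The negative case follows from \eqref{eq:neg}. In the positive case, fix $j\in[m]$ and let $i=\lfloor\log_2j\rfloor$. The first term of \eqref{eq:pos} is $\Gamma(j)$. If $i\le i_*$, the second term is at most
\[
2G(j)/w_i\le C\min\{\Lambda,\log^2(2j)\}\,G(j).
\]
If $i>i_*$, use bracket $i_*$ instead. Since $\Phi_r\le2K4^r$ by Lemma~\ref{lem:phi}, the second term is then at most
\[
6K4^{s(j)}2^{-i_*}\le12\mu_j^{-2}\log(1/\delta)\le12\,\Gamma(j).\qedhere
\]
\end{proof}

To obtain \eqref{eq:compare}, apply Theorem~\ref{thm:uniform} with $j'=\lceil j/2\rceil$ in place of $j$. Lemma~\ref{lem:phi} gives $\mu_{j'}^{-2}\le32H(j)$ and $G(j')\le2G(j)\le CH(j)\log\log(8K)$. Also $\mu_{j'}\ge\mu_j$ and $s(j')\le s(j)$.

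\section{Conclusion}

The instance-wise sample complexity of Gaussian 1-identification is $\Psi(\mu,\delta)$, up to a universal constant. An algorithm that does not know the instance must lose a factor of order $\log(2+K/\log(1/\delta))$ against $\Psi^+$ on some positive instance, and it need not lose more on any. We have not optimized the constants, and we have not described all achievable trade-offs between the losses on different instances.

\begin{thebibliography}{16}

\bibitem[Aronow et~al.(2026)]{AKL26}
P.~M. Aronow, N.~Kallus, and P.~Lopatto.
A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

\bibitem[Chandrasekaran and Karp(2014)]{CK14}
K.~Chandrasekaran and R.~Karp.
Finding a most biased coin with fewest flips. In \emph{COLT}, 2014.

\bibitem[Chen and Li(2016)]{CL16}
L.~Chen and J.~Li.
Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. In \emph{COLT}, 2016.

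\bibitem[Chen et~al.(2017)]{CLQ17}
L.~Chen, J.~Li, and M.~Qiao.
Towards instance optimal bounds for best arm identification. In \emph{COLT}, 2017.

\bibitem[Degenne and Koolen(2019)]{DK19}
R.~Degenne and W.~M. Koolen.
Pure exploration with multiple correct answers. In \emph{NeurIPS}, 2019.

\bibitem[Even-Dar et~al.(2002)]{EMM02}
E.~Even-Dar, S.~Mannor, and Y.~Mansour.
PAC bounds for multi-armed bandit and Markov decision processes. In \emph{COLT}, 2002.

\bibitem[Farrell(1964)]{F64}
R.~H. Farrell.
Asymptotic behavior of expected sample size in certain one sided tests. \emph{Annals of Mathematical Statistics}, 35:36--72, 1964.

\bibitem[Feige et~al.(1994)]{FRPU94}
U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal.
Computing with noisy information. \emph{SIAM Journal on Computing}, 23:1001--1018, 1994.

\bibitem[Jamieson et~al.(2016)]{JHR16}
K.~Jamieson, D.~Haas, and B.~Recht.
On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037, 2016.

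\bibitem[Kano et~al.(2017)]{Kano17}
H.~Kano, J.~Honda, K.~Sakamaki, K.~Matsuura, A.~Nakamura, and M.~Sugiyama.
Good arm identification via bandit feedback. arXiv:1710.06360, 2017.

\bibitem[Katz-Samuels and Jamieson(2020)]{KJ20}
J.~Katz-Samuels and K.~Jamieson.
The true sample complexity of identifying good arms. In \emph{AISTATS}, 2020.

\bibitem[Kaufmann et~al.(2016)]{KCG16}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier.
On the complexity of best-arm identification in multi-armed bandit models. \emph{Journal of Machine Learning Research}, 17:1--42, 2016.

\bibitem[Li and Cheung(2025)]{LC25}
Z.~Li and W.~C. Cheung.
Near optimal non-asymptotic sample complexity of 1-identification. In \emph{ICML}, 2025.

\bibitem[Li and Cheung(2026)]{LC26}
Z.~Li and W.~C. Cheung.
Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620, 2026.

\bibitem[Simchowitz et~al.(2017)]{SJR17}
M.~Simchowitz, K.~Jamieson, and B.~Recht.
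The simulator: Understanding adaptive sampling in the moderate-confidence regime. In \emph{COLT}, 2017.

\bibitem[Yao et~al.(2026)]{YZZ26}
J.~Yao, J.~Zhao, and X.~Zhou.
Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lower Bound}\label{app:lower}

\subsection{Preparatory Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:output}]
Form $\lambda$ from $\mu$ by moving every mean in $[0,\epsilon)$ to $-\zeta$, where $0<\zeta\le1$. No mean of $\lambda$ is zero, so $\lambda$ is positive or negative. The event $E=\{\tau<\infty,\ \hat a\in[K],\ \mu_{\hat a}<\epsilon\}$ is an error under $\lambda$, so $\P_\lambda(E)\le\delta$. By \eqref{eq:kl},
\[
\P_\mu(E)\log(1/\delta)\le\log2+(\epsilon+\zeta)^2T/2.
\]
Letting $\zeta\downarrow0$ gives $\P_\mu(E)\le\log2/\log10+1/12<0.4$. Under $\mu$ the algorithm stops almost surely, and it returns $\None$ with probability at most $0.1$. The claim follows.
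\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Assume $a\ne a'$, and let $\mu'$ be $\mu$ with these two means exchanged. Put $E=\{\sigma_a(r)<\sigma_{a'}(r)\}$ and $E'=\{\sigma_{a'}(r)<\sigma_a(r)\}$. At time $\sigma=\sigma_a(r)\wedge\sigma_{a'}(r)$, both depths are at most $2^r$. By \eqref{eq:term} with $x=2^{-r}$, each of the two nonzero terms in \eqref{eq:lr} has absolute value at most $5/2$. Using symmetry for the equality,
\[
\P_\mu(E)\le e^5\,\P_{\mu'}(E)=e^5\,\P_\mu(E')\le e^5\,\P_\mu(R_{a'}\ge2^r).
\]
Finally, $\{R_a\ge2^r\}\subseteq E\cup\{R_{a'}\ge2^r\}$ and $1+e^5<150$.
\end{proof}

An arm can become deep after few pulls, but on average depth has to be paid for. For a fixed mean vector $\mu$, define
\[
V_a=\max\Big\{N_a,\ \sup_t\big(S_a(t)-\mu_aN_a(t)\big)^2\Big\}.
\]

\begin{lemma}\label{lem:depth}
For any algorithm with $\E_\mu\tau<\infty$ and any arm $a$:
\begin{enumerate}
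\item[(a)] $\E_\mu V_a\le5\,\E_\mu N_a$;
\item[(b)] $\sum_{0\le r\le s(a)}4^r\,\P_\mu(R_a\ge2^r)\le27\,\E_\mu N_a$, where $r$ runs over all nonnegative integers if $s(a)=\infty$;
\item[(c)] if $s(a)<\infty$, $y\ge1$ and $V_a\le y4^{s(a)}$, then $R_a\le2y2^{s(a)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The process $S_a(t)-\mu_aN_a(t)$ is a continuous martingale with quadratic variation $N_a(t)$. Doob's $L^2$ inequality bounds the mean of its squared supremum by $4\E_\mu N_a$, which gives (a).

From the definitions, $R_a\le\sqrt{V_a}+|\mu_a|V_a$. This gives (c). It also shows that $R_a\le\frac34 2^r$ whenever $r\le s(a)$ and $V_a\le4^r/4$. Hence
\[
\sum_{r\le s(a)}4^r\one\{R_a\ge2^r\}\le\sum_{r:\,4^r<4V_a}4^r\le\frac{16}3V_a.
\]
Taking expectations and using (a) gives (b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:search}}

We use the notation of the proposition. Lemma~\ref{lem:swap} gives
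\begin{equation}\label{eq:q}
q_r/150\le\P_\mu(R_a\ge2^r)\le150\,q_r\qquad\text{for }r\le s(a)\wedge s(k).
\end{equation}
With Lemma~\ref{lem:depth}(b), it follows that
\begin{equation}\label{eq:basic}
\sum_{r\le s(a)\wedge s(k)}4^rq_r\le C\,\E_\mu N_a\qquad\text{for every arm }a.
\end{equation}
This already proves the proposition with $W_r$ in place of $\Phi_r$. The rest of the argument supplies the entropy.

Let $\mathcal U$ be the set of $s\le s(k)$ such that $q_s>0$ and some arm has level $s$. For $s\in\mathcal U$, let $a_s$ minimize $\E_\mu N_a$ among the arms of level $s$, and put
\[
\ell_s=\frac{\E_\mu N_{a_s}}{4^sq_s}.
\]
By \eqref{eq:basic}, $\ell_s>0$. Split $\mathcal U$ into the blocks $\mathcal U_b=\{s\in\mathcal U:2^{-b-1}<q_s\le2^{-b}\}$ for $b=0,1,\ldots$. Within a block, only a few levels can have small $\ell_s$.

\begin{lemma}\label{lem:count}
There is a universal constant $C_1$ such that $\#\{s\in\mathcal U_b:\ell_s\le\ell\}\le e^{C_1\ell}$ for all $b\ge0$ and $\ell\ge1$.
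\end{lemma}

\begin{proof}
Call this set $\mathcal V$ and assume it is nonempty. Put $u=\min\mathcal V$, $o=a_u$, $p=2^{-b}$ and $y=6000\ell$. For every $s\in\mathcal V$, \eqref{eq:q}, Lemma~\ref{lem:depth}(a) and Markov's inequality give
\[
\P_\mu(R_{a_s}\ge2^s)\ge\frac p{300},\qquad\P_\mu(V_{a_s}>y4^s)\le\frac{5\ell p}y=\frac p{1200}.
\]
Fix $s\in\mathcal V\setminus\{u\}$. The event
\[
E_s=\{\tau<\infty,\ R_{a_s}\ge2^s,\ V_{a_s}\le y4^s,\ V_o\le y4^u\}
\]
then has $\P_\mu(E_s)\ge p/600$.

Form $\lambda^s$ from $\mu$ by giving arm $a_s$ the mean $0$ and arm $o$ the mean $\mu_{a_s}$. The old and new means of $a_s$ are at most $2^{-s}$ in absolute value. Those of $o$ are at most $2^{-u}$ in absolute value, because $s>u$. On $E_s$, the definition of $V_a$ and Lemma~\ref{lem:depth}(c) give
\[
N_{a_s}\le y4^s,\qquad R_{a_s}\le2y2^s,\qquad N_o\le y4^u,\qquad R_o\le2y2^u.
\]
By \eqref{eq:term}, the exponent in \eqref{eq:lr} at time $\tau$ is at least $-9y$ on $E_s$. Therefore
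\[
\P_{\lambda^s}(2^s\le R_{a_s}\le2y2^s)\ge e^{-9y}p/600.
\]
Exchanging the labels $a_s$ and $o$ turns $\lambda^s$ into the vector $\lambda$ that equals $\mu$ except that $\lambda_o=0$. This vector does not depend on $s$. By symmetry,
\begin{equation}\label{eq:window}
\P_\lambda(2^s\le R_o\le2y2^s)\ge e^{-9y}p/600\qquad\text{for all }s\in\mathcal V\setminus\{u\}.
\end{equation}

All the events in \eqref{eq:window} lie in $\{R_o\ge2^u\}$, and each outcome belongs to at most $2+\log_2y$ of them. Applying \eqref{eq:lr} and \eqref{eq:term} at time $\sigma_o(u)$, and then \eqref{eq:q}, gives
\[
\P_\lambda(R_o\ge2^u)\le e^{5/2}\,\P_\mu(R_o\ge2^u)\le150e^{5/2}p.
\]
Now sum \eqref{eq:window} over $s$. The factor $p$ cancels, leaving
\[
|\mathcal V|-1\le600\cdot150\,e^{5/2}(2+\log_2y)\,e^{9y}.
\]
Since $y=6000\ell$ and $\ell\ge1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:search}]
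Let $\gamma=C_1+1$. By Lemma~\ref{lem:count}, for every block,
\begin{equation}\label{eq:kraft}
\sum_{s\in\mathcal U_b}e^{-\gamma\lceil\ell_s\rceil}\le\sum_{n\ge1}e^{C_1n}e^{-\gamma n}<1.
\end{equation}
Fix $r\le s(k)$ with $q_r>0$; other values of $r$ contribute nothing. Every level $s<r$ that contains an arm lies in $\mathcal U$, because $q_s\ge q_r$. Define
\[
\eta_r=\frac12,\qquad\eta_s=\frac{q_r}{8q_s}\,e^{-\gamma\lceil\ell_s\rceil}\quad\text{for }s\in\mathcal U,\ s<r,
\]
and set the other coordinates to zero.

Choose $b'$ with $2^{-b'-1}<q_r\le2^{-b'}$. If $s<r$ and $s\in\mathcal U_b$, then $b\le b'$ and $q_r/q_s\le2^{b-b'+1}$. So \eqref{eq:kraft} gives $\sum_{s<r}\eta_s\le\frac18\sum_{b\le b'}2^{b-b'+1}\le\frac12$. Thus $\eta$ is feasible in Lemma~\ref{lem:phi}(a), and
\begin{equation}\label{eq:phibound}
\Phi_r\le2\sum_{a:\,s(a)\ge r}4^r+\sum_{a:\,s(a)<r}4^{s(a)}\Big(\log(8e)+\gamma\lceil\ell_{s(a)}\rceil+\log\frac{q_{s(a)}}{q_r}\Big).
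\end{equation}

Multiply \eqref{eq:phibound} by $q_r-q_{r+1}$, sum over $r$ with $q_r>0$, and collect the terms of one arm $a$. Its contribution from the first sum is at most $2\sum_{r\le s(a)\wedge s(k)}4^rq_r\le C\E_\mu N_a$, by \eqref{eq:basic}.

The arm appears in the second sum only if $s=s(a)\in\mathcal U$. We have $\sum_{r>s}(q_r-q_{r+1})\le q_s$, and
\[
\sum_{r>s:\,q_r>0}(q_r-q_{r+1})\log\frac{q_s}{q_r}\le\int_0^{q_s}\log\frac{q_s}x\,dx=q_s.
\]
So its contribution from the second sum is at most $C4^sq_s(1+\ell_s)$. Here $4^sq_s\le C\E_\mu N_a$ by \eqref{eq:basic}, and $4^sq_s\ell_s\le\E_\mu N_a$ by the choice of $a_s$. Summing over $a$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sum}}

\begin{proof}
We may assume that the algorithm is symmetric and that $T=\max_{i\le I}\E_{\mu^{(i)}}\tau$ is finite. Lemma~\ref{lem:output}, applied to $\mu^{(I)}$, gives $4^I\le3T$. By the same lemma and Markov's inequality, on each $\mu^{(i)}$ the algorithm returns an arm of positive mean by time $4T$ with probability at least $1/4$.

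Modify the algorithm so that it pulls its output arm $4^I$ more times, and cut every run off at time $t=\lfloor7T\rfloor$. On every labeling of every $\mu^{(i)}$, the modified algorithm satisfies
\begin{equation}\label{eq:reach}
\P(\text{some arm of positive mean reaches depth }2^i)\ge1/4.
\end{equation}
It suffices to derive a contradiction from the assumption
\begin{equation}\label{eq:assume}
t\le(I+1)K/20000.
\end{equation}

Let $\P_0$ be the law of the modified algorithm when all means are zero. Let $D_i=\#\{a:R_a\ge2^i\}$. We will show that
\begin{equation}\label{eq:Di}
4^i\,\E_0D_i\ge K/104\qquad\text{for }0\le i\le I.
\end{equation}
Lemma~\ref{lem:depth}(b), applied under $\P_0$ and summed over the arms, gives $\sum_i4^i\E_0D_i\le27t$. So \eqref{eq:Di} implies $t\ge(I+1)K/2808$, contrary to \eqref{eq:assume}.

\emph{Step 1: stopped likelihood ratios.} Fix $i$, and put $\epsilon=2^{-i}$ and $n=4^i$. Define
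\[
L_a(u)=\exp\Big(\epsilon S_a\big(u\wedge\sigma_a(i)\big)-\tfrac12\epsilon^2N_a\big(u\wedge\sigma_a(i)\big)\Big)\in[e^{-3/2},e].
\]
For $J\subseteq[K]$ with $|J|=n$, let $L_J=\prod_{a\in J}L_a$. Only one arm is pulled at a time, so
\begin{equation}\label{eq:sde}
dL_J(u)=\epsilon L_J(u)\sum_{a\in J}\one\{A_{\lceil u\rceil}=a,\ u\le\sigma_a(i)\}\,dY(u).
\end{equation}
Under $\P_0$ the process $Y$ is a Brownian motion, so $L_J$ is a bounded martingale.

Let $\P_J$ be the law with mean $\epsilon$ on $J$ and mean $0$ elsewhere. Put $\sigma_J=\min_{a\in J}\sigma_a(i)$ and $F_J=\{\sigma_J\le t\}$. Up to time $\sigma_J$, the process $L_J$ is the likelihood ratio of $\P_J$ to $\P_0$. By \eqref{eq:reach}, \eqref{eq:lr} and optional stopping,
\begin{equation}\label{eq:FJ}
\tfrac14\le\P_J(F_J)=\E_0[L_J(\sigma_J)\one_{F_J}]=\E_0[L_J(t)\one_{F_J}].
\end{equation}

\emph{Step 2: no arm carries much weight.} With sums running over the $n$-element sets $J$, put
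\[
Z(u)=\binom Kn^{-1}\sum_JL_J(u),\qquad\pi_a(u)=\frac{\sum_{J\ni a}L_J(u)}{\sum_JL_J(u)}.
\]
If $a\in J$ and $a'\notin J$, then $L_J\le e^{5/2}L_{(J\setminus\{a\})\cup\{a'\}}$. Sum this over all such pairs $(J,a')$. Each $n$-element set that omits $a$ occurs $n$ times on the right, so $(K-n)\pi_a\le e^{5/2}n(1-\pi_a)$. Hence, at all times,
\begin{equation}\label{eq:pi}
\pi_a(u)\le e^{5/2}n/K\le13n/K.
\end{equation}

\emph{Step 3: $Z(t)$ is close to $1$.} By \eqref{eq:sde} and \eqref{eq:pi}, we have $dZ=Z\xi\,dY$ with $0\le\xi\le13\epsilon n/K=13\cdot2^i/K$. It\^o's isometry and Gronwall's inequality give
\[
\E_0Z(t)^2\le\exp\big(169\,t\,4^i/K^2\big).
\]
Since $(I+1)4^I\le16^I\le K$, assumption \eqref{eq:assume} bounds the exponent by $169/20000$. As $\E_0Z(t)=1$, the variance of $Z(t)$ is below $1/64$. Hence $\E_0|Z(t)-1|\le1/8$.

\emph{Step 4: conclusion.} Let $\Pi=\sum_JL_J(t)\one_{F_J}/\sum_JL_J(t)\in[0,1]$. The event $F_J$ requires $J$ to contain an arm of depth at least $2^i$, so \eqref{eq:pi} gives $\Pi\le13nD_i/K$. Averaging \eqref{eq:FJ} over $J$,
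\[
\frac14\le\E_0[Z(t)\Pi]\le\E_0|Z(t)-1|+\E_0\Pi\le\frac18+\frac{13\cdot4^i}K\,\E_0D_i.
\]
This is \eqref{eq:Di}.
\end{proof}

\section{Proof of Upper Bound}\label{app:upper}

We repeatedly use the sub-Gaussian tail bound: the mean of $N$ fresh pulls deviates from its expectation by at least $x$ in a given direction with probability at most $e^{-Nx^2/2}$.

\subsection{Properties of the Pruning Step}

In an admitted round $\phi_\beta(x_r)<\beta$, so $x_r<\beta$ and $x_r\le\phi_\beta(x_r)$. Hence, for each bracket and on every sample path,
\begin{equation}\label{eq:budget}
\sum_{r\text{ admitted}}x_r\le\sum_{r\text{ admitted}}\phi_\beta(x_r)<\beta.
\end{equation}
In particular, every admitted round of phase $n$ has $r<n$.

\begin{lemma}\label{lem:prune}
Let $j\in[m]$, $2^i\le j$ and $j'=\lceil j/2\rceil$. Suppose that $\beta=w_i4^n\ge35200\,\Phi_{s(j)}/2^i$. With probability at least $0.97$, bracket $i$ places an arm of mean at least $\mu_{j'}$ in a pool $P_\rho$ with $\rho\ge s(j')$.
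\end{lemma}

\begin{proof}
Put $r_*=s(j')$ and $p=|B_0|$. Then $10K/2^i\le p\le11K/2^i$. For rounds after the one at which the bracket halts, set $B_r=\emptyset$ and $x_r=0$.

\emph{A good entry is drawn and kept.} The list $B_0$ misses the best $j'$ arms with probability at most $e^{-pj'/K}\le e^{-5}$. Otherwise, call its first entry among those arms the \emph{target}.

In an admitted round $r$, conditionally on the past, a deviation of $2^{-r}/4$ in a given direction has probability at most
\begin{equation}\label{eq:dev}
\Big(\frac{x_r}{e\beta}\Big)^5\le e^{-5}\frac{x_r}\beta.
\end{equation}
The target has positive mean, so dropping it requires such a deviation. Summing the conditional probabilities and using \eqref{eq:budget}, the probability that it is ever dropped is at most $e^{-5}$.

\emph{The lists shrink.} Put $v(a)=s(a)\wedge r_*$ if $\mu_a<0$, and $v(a)=r_*$ otherwise. An arm with $\mu_a<0$ and $s(a)\le r$ has $\mu_a<-2^{-r}/2$. By \eqref{eq:dev}, an entry of this arm passes round $r$ with conditional probability at most $1/16$. So, given $B_0$, an entry of any arm $a$ belongs to $B_r$ with probability at most $16^{-(r-v(a))_+}$, for $r\le r_*$. Each arm has $p/K$ entries on average, so
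\begin{equation}\label{eq:Ex}
\E x_r\le\frac{11}{2^i}\sum_a4^{v(a)}\,4^{-|r-v(a)|}\qquad\text{for }r\le r_*.
\end{equation}

\emph{The budget suffices.} Let $\theta$ be the average of the point mass at $r_*$ and a minimizer for $\Phi_{r_*}$ in Lemma~\ref{lem:phi}(a). An arm with $v(a)\ne s(a)\wedge r_*$ has positive mean and level below $r_*$. There are fewer than $j'$ such arms. Therefore
\[
\sum_a4^{v(a)}\log\frac e{\theta_{v(a)}}\le2\Phi_{r_*}+2j'4^{r_*}\le4\Phi_{s(j)},
\]
where the last step uses Lemma~\ref{lem:phi}(b) and (d).

Let $X=\sum_{r\le r_*}x_r\log(1/\tilde\theta_r)$. By \eqref{eq:Ex} and Lemma~\ref{lem:smooth},
\[
\E X\le\frac{11}{2^i}\cdot4\cdot4\,\Phi_{s(j)}\le\frac\beta{200}.
\]
So $X<\beta/2$ with probability at least $0.99$.

The function $\phi_\beta$ is concave. Its tangent at $y\beta$ gives $\phi_\beta(x)\le x\log(1/y)+y\beta$ for $x\ge0$ and $0<y\le1$. Take $y=\tilde\theta_r$ and use $\sum_r\tilde\theta_r\le1/2$. When $X<\beta/2$, we obtain
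\[
\sum_{r\le r_*}\phi_\beta(x_r)\le X+\beta/2<\beta.
\]

If the target exists, is never dropped, and $X<\beta/2$, then rounds $0,\dots,r_*$ are admitted in turn. The target then lies in $B_\rho$ with $\rho\ge r_*$. The total failure probability is at most $2e^{-5}+0.01<0.03$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:phase} and Proposition~\ref{prop:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
\emph{Cost.} An admitted round makes at most $161\phi_\beta(x_r)$ pulls. By \eqref{eq:budget} and $\sum_iw_i\le1$, pruning makes at most $161\cdot4^n$ pulls, and the pools satisfy $\sum_r4^r|P_r|\le4^n$. By Lemma~\ref{lem:knockout}, the tournaments make at most $C4^n$ pulls. The estimates $\hat\mu(r)$ use at most $3072\sum_{r<n}4^r(n-r)\le C4^n$ pulls, and confirmation uses $4^n$.

\emph{Success.} Condition on the pools, and suppose that the event of Lemma~\ref{lem:prune} holds. With probability at least $0.99$, the tournament on $P_\rho$ gives $\mu_{z_\rho}\ge\mu_{j'}-2^{-\rho}/16$. The probability that $|\hat\mu(r)-\mu_{z_r}|>2^{-r}/16$ for some $r$ is at most $\sum_{r<n}2e^{-6(n-r)}<0.01$. Outside these two failure events, the selected arm $z=z_r$ satisfies
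\[
\mu_z\ge\hat\mu(r)-\frac{2^{-r}}{16}\ge\hat\mu(\rho)-\frac{2^{-\rho}}{16}\ge\mu_{j'}-\frac{3\cdot2^{-\rho}}{16}\ge\frac{\mu_j}2.
\]
The last step uses $2^{-\rho}\le2^{-s(j')}<2\mu_{j'}$ and $\mu_{j'}\ge\mu_j$.

By \eqref{eq:cond}, the confirmation threshold is at most $\mu_j/4$. Confirmation therefore fails with probability at most $\exp(-4^n\mu_j^2/32)\le\delta_n\le1/40$. The total failure probability is at most $0.03+0.02+0.025<1/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Give the two routines independent supplies of rewards. Let $\tau_1,\tau_2$ be the numbers of pulls they would make if run alone. Then $\tau\le2\min\{\tau_1,\tau_2\}+1$.

\emph{Errors.} Phase $n$ returns an arm of nonpositive mean with probability at most $\delta_n$, and $\sum_n\delta_n<\delta/2$. On a positive instance, Routine~2 can return $\None$ only by dismissing arm $1$. This has probability at most $\sum_r\delta\tilde\eta_r/2\le\delta/2$. So a wrong answer has probability at most $\delta$ on every instance.

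\emph{Positive instances.} Fix $j\in[m]$ and $i$ with $2^i\le j$ and $w_i>0$. Let $n_*$ be the least $n\ge n_0$ satisfying \eqref{eq:cond}. All later phases also satisfy it, because $\log(1/\delta_{n+1})\le2\log(1/\delta_n)$. Lemma~\ref{lem:phase} gives
\begin{equation}\label{eq:tau1}
\E\tau_1\le C\sum_{n\le n_*}4^n+C\sum_{d\ge1}4^{n_*+d}8^{-d}\le C4^{n_*}.
\end{equation}
Taking $j=1$ and $i=0$, and using $\Phi_{s(1)}\le2K/\mu_1^2$, shows that $\E\tau$ is bounded over the instances with $\mu_1\ge\Delta$.

Now suppose that $d=s(j)-n_0\ge0$, and put $y=\log((d+2)/\delta)>2$. Let $u$ be the least integer with $4^u\ge1024y$. Then $u\ge6$, so also $4^u\ge512u$. For $n=s(j)+u$ we have
\[
\log(1/\delta_n)\le\log(4/\delta)+2\log(d+1)+2\log(u+1)\le2(y+u),
\]
while $4^n\mu_j^2\ge4^u/4\ge64(y+u)$. Thus the second condition in \eqref{eq:cond} holds from this $n$ onward, and $4^n\le4096\,y/\mu_j^2$. The first condition holds as soon as $4^n\ge35200\,\Phi_{s(j)}/(2^iw_i)$. Hence
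\[
4^{n_*}\le C\Big(\frac y{\mu_j^2}+\frac{\Phi_{s(j)}}{2^iw_i}\Big),
\]
and \eqref{eq:tau1} gives \eqref{eq:pos}.

\emph{Negative instances.} In Routine~2, arm $a$ survives a round $r\ge s(a)$ with probability at most $\delta/2<1/16$. It therefore enters round $r$ with probability at most $16^{-(r-s(a))_+}$, and
\[
\E\tau_2\le33\sum_a4^{s(a)}\sum_{r\ge0}4^{-|r-s(a)|}\log\frac2{\delta\tilde\eta_r}.
\]
Lemma~\ref{lem:smooth} turns this into \eqref{eq:neg}. Since $\eta\ne0$, the quantity $\log(1/\tilde\eta_r)$ grows at most linearly in $r$. So the displayed bound is finite even if some $\eta_{s(a)}$ vanishes, and it is bounded over the instances with $\mu_1\le-\Delta$.

The algorithm thus stops almost surely on all positive and negative instances, and it is Strong $\delta$-PAC.
\end{proof}

\section{Technical Lemmas}

\begin{lemma}\label{lem:phi}
For every integer $r\ge0$ and every $j\in[m]$:
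\begin{enumerate}
\item[(a)] $\displaystyle\Phi_r=\min\Big\{\sum_a4^{s(a)\wedge r}\log\frac e{\eta_{s(a)\wedge r}}:\ \eta_0,\dots,\eta_r\ge0,\ \sum_s\eta_s\le1\Big\}$;
\item[(b)] $\Phi_r\le\Phi_{r+1}$ and $W_r\le\Phi_r\le2K4^r$;
\item[(c)] $W_{s(j)}/4\le jH(j)\le16\,W_{s(j)}$;
\item[(d)] $j'4^{s(j')}\le W_{s(j)}$, where $j'=\lceil j/2\rceil$;
\item[(e)] $\Ent(j)\le2+\log(2\lceil\log_2K\rceil+2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The objective equals $\sum_{s:h_s^r>0}h_s^r\log(e/\eta_s)$. By Gibbs' inequality it is minimized at $\eta_s=h_s^r/W_r$.

(b) Take a minimizer for $r+1$ and merge its last two coordinates. The result is feasible for $r$, and no arm's term increases. So $\Phi_r\le\Phi_{r+1}$. The bound $W_r\le\Phi_r$ is immediate. For the last bound take $\eta_{r-d}=2^{-d-1}$. An arm of truncated level $r-d$ then contributes $4^{r-d}(1+(d+1)\log2)\le2\cdot4^r$.

(c) Let $x_a=\max\{|\mu_a|,\mu_j\}$. Then
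\[
x_a/2\le\max\{|\mu_j-\mu_a|,|\mu_a|\}\le2x_a,\qquad x_a^{-2}/4\le4^{s(a)\wedge s(j)}\le x_a^{-2}.
\]
Combine these and sum over $a$.

(d) There are at least $j'$ arms among $j',\dots,j$, and each contributes at least $4^{s(j')}$ to $W_{s(j)}$.

(e) Let $r=s(j)$ and $D=\lceil\log_2K\rceil$. In (a), take $\eta_{r-d}=1/(2D+2)$ for $d\le D$ and $\eta_{r-d}=2^{-d-1}$ for $d>D$. An arm of truncated level $r-d$ with $d>D$ contributes at most $4^{r-d}(d+2)\le2\cdot4^r/K$. Arm $j$ alone gives $W_r\ge4^r$. Hence $\Phi_r\le W_r(1+\log(2D+2))+2W_r$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\eta_0,\eta_1,\ldots\ge0$ have sum at most $1$, and let $\tilde\eta_r=\frac16\sum_s\eta_s2^{-|r-s|}$. Then $\sum_{r\ge0}\tilde\eta_r\le1/2$, and for every $s$ with $\eta_s>0$,
\[
\sum_{r\ge0}4^{-|r-s|}\log\frac1{\tilde\eta_r}\le4\log\frac e{\eta_s}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $\sum_{d\in\mathbb Z}2^{-|d|}=3$. For the second, use $\log(1/\tilde\eta_r)\le\log(6/\eta_s)+|r-s|\log2$, together with $\sum_{d\in\mathbb Z}4^{-|d|}=5/3$ and $\sum_{d\in\mathbb Z}|d|4^{-|d|}=8/9$. The resulting constant term is $\frac53\log6+\frac89\log2<4$.
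\end{proof}

The last lemma is the guarantee of median elimination \citep{EMM02}. We include a short proof for sub-Gaussian noise, using a knockout tournament in the style of \citet{FRPU94}.

\begin{lemma}\label{lem:knockout}
Given a list of $p\ge1$ arms and an accuracy $\epsilon\in(0,1]$, there is a procedure that always makes at most $Cp/\epsilon^2$ pulls and returns an entry. With probability at least $0.99$, the mean of this entry is within $\epsilon$ of the largest mean in the list.
\end{lemma}

\begin{proof}
In stage $g=1,2,\ldots$, pair the remaining entries, and let an unpaired entry advance. Pull each paired entry $\lceil16g^4\epsilon^{-2}\log(200g^2)\rceil$ times. From each pair, advance the entry with the larger empirical mean. Stop when one entry is left. At most $4p/2^g$ entries are paired in stage $g$, so the total number of pulls is at most $Cp/\epsilon^2$.

Put $\epsilon_g=\epsilon/(2g^2)$. The largest remaining mean falls by more than $\epsilon_g$ in stage $g$ only if a fixed best entry loses to an entry that is worse by more than $\epsilon_g$. With $N$ pulls each, this has conditional probability at most $e^{-N\epsilon_g^2/4}\le1/(200g^2)$. Finally, $\sum_g\epsilon_g<\epsilon$ and $\sum_g1/(200g^2)<0.01$.
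\end{proof}

\end{document}
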